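# WORST-CASE PERFORMANCE OF EXPECTED VALUE RECEDING HORIZON CONTROL WITH A MISSPECIFIED COVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper considers constrained linear systems under a robust receding horizon law that minimizes an expected quadratic cost over affine feedback policies. The law has horizon $N\ge2$, satisfies the standard terminal conditions and is designed for a disturbance covariance $C\succ0$. The actual disturbances are bounded, i.i.d. and zero mean, with covariance $\Sigma$. For given terminal and Riccati weights on the disturbance, we determine the exact worst-case average cost over all initial states, such distributions, and constrained systems of any dimension. The loss relative to the terminal controller's guarantee is second order in $\Sigma-C$, but is unbounded once the variance in some direction exceeds $N/(N-1)$ times its design value. The same weights determine exactly when input-to-state stability can be guaranteed.

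**Keywords:** Predictive Control, Robust Control, Stochastic Control, Performance Bounds, Distributional Robustness

## 1. INTRODUCTION

This paper determines what can be guaranteed for the receding horizon control (RHC) law of (Goulart and Kerrigan, 2006; 2008) when its terminal weight need not solve the Riccati equation and its disturbance covariance may be wrong. That law controls a system $x^+=Ax+Bu+Gw$ by minimizing an expected quadratic cost over the affine policies of (Goulart *et al.*, 2006), subject to robust convex constraints. Goulart and Kerrigan prove that the closed loop is input-to-state stable (ISS) when the terminal weight $P$ is the Riccati solution $P_*$ and the associated controller is admissible on an invariant terminal set. When the constraints rule this out, it is standard to use another terminal controller and a weight $P\succeq P_*$.

Less is known in that case. If the design covariance $C$ is correct, the expected average cost is at most $\operatorname{tr}(G'PGC)$; see (Cannon *et al.*, 2009; Chatterjee and Lygeros, 2015) for bounds of this type. The closest work to ours is (McAllister and Mohajerin Esfahani, 2024), which treats a distributionally robust version of the law. It bounds the average cost by the largest such trace over an ambiguity set containing the actual covariance, and shows by example that ISS can fail when $P\ne P_*$. That bound does not improve as the actual disturbances shrink, and it does not apply outside the ambiguity set. For nonlinear stochastic predictive control, (McAllister and Rawlings, 2024) establish robustness to small errors in the distribution, in terms of comparison functions.

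We give an exact answer. Suppose that the standard terminal conditions hold and that the disturbances are bounded, i.i.d. and zero mean, with covariance $\Sigma$. Let $H:=G'(P-P_*)G$ and $D:=NC-(N-1)\Sigma$. If $D\succ0$, then the long-run average cost is almost surely at most

$$\operatorname{tr}(G'PG\Sigma)+(N-1)\operatorname{tr}\!\big(H(\Sigma-C)D^{-1}(\Sigma-C)\big). \tag{1}$$

Our main construction shows that, for every value of $(N,C,\Sigma,G'P_*G,H)$ with $N\ge2$, no smaller bound is valid for all systems, initial states and distributions. It also shows that there is *no* finite bound in terms of these data if $D$ has a negative eigenvalue. The tolerance to an underestimated variance is thus a fraction $1/(N-1)$, which *shrinks* as the horizon grows. Finally, these data guarantee ISS if and only if $H=0$. The examples have symmetric polytopic constraints, finitely supported disturbances and specially chosen initial states, and their dimension grows as the bound is approached.

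The upper bound combines the usual shifted policy with the first-order optimality condition, and follows each planned disturbance response through $N$ successive optimizations. The examples make these inequalities nearly tight. The general idea of shaping a convex constraint set to obtain a prescribed optimizer comes from inverse parametric optimization (Baes *et al.*, 2008; Hempel *et al.*, 2015).

*Notation:* We write $\|x\|_A^2:=x'Ax$, and use $\operatorname{tr}$, $\operatorname{conv}$ and $\mathbb E$ for the trace, convex hull and expectation. The symbols $\succ$ and $\succeq$ refer to the semidefinite order, and $A^{1/2}$ is the positive semidefinite square root. Predicted states are written $x_i$ and closed-loop states $x(t)$.

## 2. DEFINITIONS AND STANDING ASSUMPTIONS

The system to be controlled is

$$x^+=Ax+Bu+Gw, \tag{2}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $w\in W\subset\mathbb R^q$. The pair $(A,B)$ is stabilizable, $G$ has full column rank, and $W$ is compact with the origin in its interior. This is the setting of (Goulart and Kerrigan, 2006), written in coordinates on the linear hull of their disturbance set. The constraint set $Z\subset\mathbb R^n\times\mathbb R^m$ and the terminal set $X_f\subset\mathbb R^n$ are compact convex neighbourhoods of the origin.

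The stage cost is $\ell(x,u):=\|x\|_Q^2+\|u\|_R^2$ and the terminal cost is $\|x\|_P^2$, where $Q,R,P\succ0$. The following standard condition is assumed throughout.

**A1 (Terminal Conditions)** There is a matrix $K$ such that, with $A_K:=A+BK$,

$$(x,Kx)\in Z,\quad A_Kx+Gw\in X_f,\qquad\forall x\in X_f,\ \forall w\in W, \tag{3a}$$

$$P\succeq Q+K'RK+A_K'PA_K. \tag{3b}$$

Let $P_*$ be the stabilizing solution of the Riccati equation for $(A,B,Q,R)$, with optimal gain $K_*$. Then $\|x\|_{P_*}^2$ is the least undisturbed, unconstrained infinite horizon cost from $x$, so (3b) implies $P\succeq P_*$. Completing the square gives

$$e(x,u):=\ell(x,u)+\|Ax+Bu\|_{P_*}^2-\|x\|_{P_*}^2=\|u-K_*x\|^2_{R+B'P_*B}. \tag{4}$$

Define

$$H_*:=G'P_*G\succ0,\qquad H:=G'(P-P_*)G\succeq0.$$

The controller is designed as if the disturbances were independent with zero mean and covariance $C\succ0$. The actual disturbances $w(t)$ take values in $W$ and are i.i.d. with zero mean and covariance $\Sigma\succeq0$. The undisturbed system is the case $\Sigma=0$.

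## 3. THE CONTROL LAW AND ITS AVERAGE COST

Fix a horizon $N\ge2$. A *policy* $\pi$ is a choice of vectors $v_i$ and matrices $M_{i,j}$ in

$$u_i=v_i+\sum_{j=0}^{i-1}M_{i,j}w_j,\qquad i=0,\dots,N-1.$$

It is *admissible* at $x$ if, starting from $x_0=x$, it gives $(x_i,u_i)\in Z$ for $i<N$ and $x_N\in X_f$, for all disturbance sequences in $W^N$. Let $\Pi_N(x)$ be the set of such policies and $X_N:=\{x\mid\Pi_N(x)\neq\emptyset\}$. The controller minimizes

$$V_N(x,\pi):=\mathbb E\Big[\|x_N\|_P^2+\sum_{i=0}^{N-1}\ell(x_i,u_i)\Big]$$

over $\Pi_N(x)$, where the expectation uses the covariance $C$.

The set $\{(x,\pi)\mid\pi\in\Pi_N(x)\}$ is closed and convex. It is bounded because $Z$ is bounded and $W$ is a neighbourhood of the origin. Since $R\succ0$ and $C\succ0$, the cost is strictly convex in $\pi$. The minimizer is therefore unique, and is a bounded Borel function of $x\in X_N$. Denote its first input by $\mu_N(x)$ and its cost by $V_N^*(x)$. We study the closed loop $u(t)=\mu_N(x(t))$ and its average cost

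$$J:=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ell(x(t),u(t)).$$

A small example shows how an incorrect covariance causes a persistent loss.

*Example 1.* Let $x=(r,d)$ and $u=(\theta,y)$, with $r^+=\theta$ and $d^+=w\in[-1,1]$. Take $Q=R=I$, $C=1$, $N=2$ and the constraints

$$|r|\le1,\qquad|\theta|+|d|\le1,\qquad|y-3d|\le1+r.$$

Then **A1** holds with $Kx=(0,3d)$, $X_f=[-1,1]^2$ and $P=\operatorname{diag}(1,10)$. At a state with $d=0$, the best policy whose first input has first component $\theta$ is $u_0=(\theta,0)$, $u_1=(0,(2-\theta)w_0)$. Its cost is $2\theta^2+(2-\theta)^2$ plus a constant, so $\theta=2/3$ is optimal. The undisturbed closed loop therefore leaves the origin and stays at $(2/3,0)$, with $J=8/9$. At every step the controller pays to prepare for a disturbance that does not arrive.

*Definition 2.* (Worst-Case Cost). Given $N\ge2$ and $q\times q$ matrices $C,H_*\succ0$ and $\Sigma,H\succeq0$, let $J^{\rm wc}\in[0,\infty]$ be the least number such that $J\le J^{\rm wc}$ almost surely for every problem of Section 2 with these data and every $x(0)\in X_N$. The dimensions $n$ and $m$, the system, the weights, the sets $W$, $Z$ and $X_f$, and the actual distribution are otherwise arbitrary.

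We will express $J^{\rm wc}$ using $D:=NC-(N-1)\Sigma$ and

$$\psi(\Theta):=2\operatorname{tr}\!\big(H^{1/2}(\Sigma-C)\Theta'\big)-\operatorname{tr}(\Theta D\Theta'),\qquad\Psi:=\sup_{\Theta\in\mathbb R^{q\times q}}\psi(\Theta)\in[0,\infty]. \tag{5}$$

## 4. AN UPPER BOUND

By simultaneous diagonalization, there are a basis $\xi_1,\dots,\xi_q$ of $\mathbb R^q$ and numbers $s_j\ge0$ such that

$$C=\sum_j\xi_j\xi_j',\qquad\Sigma=\sum_js_j\xi_j\xi_j'.$$

Let $\mathcal T_k$ be the vector space of undisturbed trajectories $z=(x_0,u_0,\dots,u_{k-1},x_k)$ of (2). By (4), the quadratic form

$$|z|^2:=\sum_{i<k}\ell(x_i,u_i)+\|x_k\|_P^2-\|x_0\|_{P_*}^2=\sum_{i<k}e(x_i,u_i)+\|x_k\|_{P-P_*}^2$$

is positive semidefinite. Write $\langle\cdot,\cdot\rangle$ for its bilinear form. The linear map $\operatorname{tail}:\mathcal T_k\to\mathcal T_{k-1}$ deletes $(x_0,u_0)$, and the linear map $\operatorname{ext}:\mathcal T_k\to\mathcal T_{k+1}$ appends one step of the law $u=Kx$. From the definition and (3b),

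$$|\operatorname{tail}z|^2=|z|^2-e(x_0,u_0),\qquad|\operatorname{ext}z|\le|z|. \tag{6}$$

A policy at $x$ is equivalently described by its nominal trajectory $z\in\mathcal T_N$ and linear maps $\Phi_k:\mathbb R^q\to\mathcal T_k$, $k=0,\dots,N-1$. Here $\Phi_kw$ is the response to $w_{N-1-k}=w$, which starts from $Gw$ at prediction time $N-k$. This description is affine in $\pi$. The map $\Phi_0$ is the same for all policies, and $|\Phi_0w|^2=w'Hw$. Since cross terms have zero expectation,

$$V_N(x,\pi)=\|x\|_{P_*}^2+N\operatorname{tr}(H_*C)+|z|^2+\sum_{j=1}^q\sum_{k=0}^{N-1}|\Phi_k\xi_j|^2. \tag{7}$$

*Proposition 3.* (One-Step Inequality). Let $x\in X_N$, $w\in W$ and $x^+=Ax+B\mu_N(x)+Gw$. Then $x^+\in X_N$. Let $(z,\Phi)$ and $(z^+,\Phi^+)$ be optimal at $x$ and $x^+$, and put $a_{k,j}:=|\Phi_k\xi_j|$ and $a_{k,j}^+:=|\Phi_k^+\xi_j|$. Then

$$|z^+|^2\le|\operatorname{tail}z+\Phi_{N-1}w|^2+2\sum_{j=1}^q\sum_{k=1}^{N-1}a_{k,j}^+\big(a_{k-1,j}-a_{k,j}^+\big). \tag{8}$$

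PROOF. As in (Goulart *et al.*, 2006), substitute $w_0=w$ into the optimal policy at $x$, discard the first stage and append $u=Kx$. By (3a), the resulting policy is admissible at $x^+$. It is described by

$$\tilde z=\operatorname{ext}(\operatorname{tail}z+\Phi_{N-1}w),\qquad\tilde\Phi_0=\Phi_0,\qquad\tilde\Phi_k=\operatorname{ext}\Phi_{k-1}\quad(k\ge1). \tag{9}$$

Since $(z^+,\Phi^+)$ minimizes (7) over a convex set containing $(\tilde z,\tilde\Phi)$,

$$\langle z^+,\tilde z-z^+\rangle+\sum_j\sum_{k\ge1}\langle\Phi_k^+\xi_j,\tilde\Phi_k\xi_j-\Phi_k^+\xi_j\rangle\ge0.$$

The first term is at most $\frac12(|\tilde z|^2-|z^+|^2)$. By the Cauchy–Schwarz inequality and (6), the term with indices $(k,j)$ is at most $a^+_{k,j}(a_{k-1,j}-a^+_{k,j})$. Applying (6) to $\tilde z$ gives (8). □

*Lemma 4.* Let $\alpha_{k,j}$, for $0\le k<N$ and $1\le j\le q$, be real numbers with $\alpha_{0,j}=\|H^{1/2}\xi_j\|$. Then

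$$\sum_j\Big[s_j\alpha_{N-1,j}^2+2\sum_{k=1}^{N-1}\alpha_{k,j}(\alpha_{k-1,j}-\alpha_{k,j})\Big]\le\operatorname{tr}(H\Sigma)+(N-1)\Psi.$$

PROOF. The $j$th bracket equals

$$\alpha_{0,j}^2+(s_j-1)\alpha_{N-1,j}^2-\sum_{k=1}^{N-1}(\alpha_{k,j}-\alpha_{k-1,j})^2.$$

Put $h_j:=(\alpha_{N-1,j}-\alpha_{0,j})/(N-1)$. The last sum is at least $(N-1)h_j^2$, so the bracket is at most

$$s_j\alpha_{0,j}^2+(N-1)\Big[2(s_j-1)\alpha_{0,j}h_j-\big(N-(N-1)s_j\big)h_j^2\Big].$$

Choose unit vectors $p_j$ with $H^{1/2}\xi_j=\alpha_{0,j}p_j$, and define $\Theta$ by $\Theta\xi_j=h_jp_j$. The sum over $j$ of the last display is then $\operatorname{tr}(H\Sigma)+(N-1)\psi(\Theta)$. □

*Proposition 5.* (Upper Bound). For every $x(0)\in X_N$, almost surely

$$J\le\operatorname{tr}\big((H_*+H)\Sigma\big)+(N-1)\Psi.$$

PROOF. Let $z(t)$, $\Phi_k(t)$ and $a_{k,j}(t)$ refer to the optimal policy at $x(t)$, and put $\bar V(t):=\|x(t)\|_{P_*}^2+|z(t)|^2$. All of these are uniformly bounded. By (4) and (6), the quantity

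$$\|x(t+1)\|_{P_*}^2+|\operatorname{tail}z(t)+\Phi_{N-1}(t)w(t)|^2$$

has conditional expectation, given $w(0),\dots,w(t-1)$, equal to

$$\bar V(t)-\ell(x(t),u(t))+\operatorname{tr}(H_*\Sigma)+\sum_js_ja_{N-1,j}(t)^2.$$

Let $\eta(t)$ be that quantity minus its conditional expectation. Then (8) gives

$$\begin{aligned}\ell(x(t),u(t))\le{}&\bar V(t)-\bar V(t+1)+\eta(t)+\operatorname{tr}(H_*\Sigma)\\&+\sum_j\Big[s_ja_{N-1,j}(t)^2+2\sum_{k=1}^{N-1}a_{k,j}(t+1)\big(a_{k-1,j}(t)-a_{k,j}(t+1)\big)\Big].\end{aligned}$$

Sum over $t=0,\dots,T-1$, where $T\ge N$, and regroup the second line. For each $\tau\in\{0,\dots,T-N\}$, collect the terms with index $k$ from time $t=\tau+k-1$, together with the terms $s_ja_{N-1,j}(t)^2$ from time $t=\tau+N-1$. This group is the left side of Lemma 4 with $\alpha_{k,j}=a_{k,j}(\tau+k)$.

The groups are disjoint and leave only $qN(N-1)$ bounded terms. Hence, if $\Psi<\infty$,

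$$\sum_{t<T}\ell(x(t),u(t))\le T\big[\operatorname{tr}((H_*+H)\Sigma)+(N-1)\Psi\big]+\sum_{t<T}\eta(t)+O(1).$$

The $\eta(t)$ are bounded martingale differences, so their average tends to zero almost surely. □

## 5. A FAMILY OF WORST-CASE PROBLEMS

To approach equality in Proposition 5, a planned disturbance response must change by the same increment at each of its $N-1$ revisions. At the same time, each revision of the nominal trajectory must be small while having a prescribed effect on its cost. We obtain the first property from a counter, and the second by spreading the revision along a long delay line.

**Parameters.** Fix the data of Definition 2 and a matrix $\Theta\in\mathbb R^{q\times q}$. For real $\kappa$, put $\Gamma_\kappa:=H^{1/2}+\kappa\Theta$, and let $\Gamma:=\Gamma_{N-1}$. Expanding the traces shows that

$$\varphi:=\operatorname{tr}(H\Sigma)+(N-1)\psi(\Theta)=\operatorname{tr}(\Gamma\Sigma\Gamma')-2\sum_{k=1}^{N-1}\operatorname{tr}(\Gamma_kC\Theta'). \tag{10}$$

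The remaining parameters are an integer $L\ge2$, numbers $\gamma>0$ and $0<\varepsilon<1/(2L)$, and a vector $c\in\mathbb R^q$. We take $c=0$ if $\operatorname{tr}(\Gamma\Sigma\Gamma')>0$, and $c\ne0$ otherwise.

**Disturbances.** Choose an orthogonal $U$ such that $U'\Sigma^{1/2}\Gamma'\Gamma\Sigma^{1/2}U$ is diagonal. The actual disturbance is $w=\Sigma^{1/2}U\sigma$, with $\sigma$ uniform on $\{-1,1\}^q$. It has zero mean and covariance $\Sigma$. On its finite support $\Omega$,

$$\|\Gamma w\|^2=\operatorname{tr}(\Gamma\Sigma\Gamma'),\qquad c'\Gamma w=0.$$

The set $Y:=\{\Gamma w+c\mid w\in\Omega\}$ therefore lies on a sphere of radius $\beta>0$, where

$$\beta^2=\operatorname{tr}(\Gamma\Sigma\Gamma')+\|c\|^2. \tag{11}$$

Let $W$ be a cube centred at the origin that contains $2\Omega$ and $C^{1/2}\{-1,1\}^q$. Thus $W$ also supports a zero mean distribution with the design covariance.

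**System and cost.** The state is $x=(r,d,b)$ and the input is $u=(\theta,y)$, where $r\in\mathbb R^N$, $d\in\mathbb R^q$, $\theta\in\mathbb R$ and $b,y\in(\mathbb R^q)^L$. Define

$$r^+=(r_2,\dots,r_N,\theta),\qquad d^+=w,\qquad b^+=y, \tag{12}$$

$$\ell(x,u)=\|d\|_{H_*}^2+(1-2L\varepsilon)\|b_L\|^2+\varepsilon\big(\|r\|^2+\|b\|^2+\|u\|^2\big). \tag{13}$$

The matrix $A$ is nilpotent, and $Q,R\succ0$.

**Constraints.** Let $\Lambda\subset\mathbb R^q$ be a cube centred at the origin that contains $\gamma^{j-1}Y$ for $j=1,\dots,L$ and $\Gamma_kW$ for $k=0,\dots,N-1$. Put

$$\mathcal Y:=Y\times\gamma Y\times\dots\times\gamma^{L-1}Y,\qquad\mathcal B:=\operatorname{conv}\mathcal Y\subseteq\Lambda^L.$$

Since $\mathcal Y$ lies on a sphere, each of its points is an extreme point of $\mathcal B$.

For $k=0,\dots,N-1$, let $r^k\in\mathbb R^N$ consist of $k+1$ ones followed by zeros. Define the feedback laws

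$$u^\kappa(x):=(0,\ \Gamma_\kappa d,\ b_1,\dots,b_{L-1}),\qquad\hat u(x):=(1,\ \Gamma d+c,\ \gamma b_1,\dots,\gamma b_{L-1}),$$

and the polytopes

$$\begin{aligned}\hat F&:=\{(x,\hat u(x))\mid x\in\{r^{N-1}\}\times\tfrac12W\times\mathcal B\},\\F_{N-1}&:=\{(x,u^{N-1}(x))\mid x\in\{r^{N-1}\}\times W\times\mathcal B\},\\F_k&:=\{(x,u^k(x))\mid x\in\{r^k\}\times W\times\Lambda^L\},\qquad k=0,\dots,N-2,\\O&:=\big([-\tfrac12,\tfrac12]^N\times W\times\Lambda^L\big)\times\big([-1,1]\times\Lambda^L\big).\end{aligned}$$

With $F:=\operatorname{conv}(\hat F\cup F_0\cup\dots\cup F_{N-1})$, the constraint set is

$$Z:=\operatorname{conv}\big(F\cup(-F)\cup O\big).$$

Since $r_1=1$ on $F$ and $r_1\le\frac12$ on $(-F)\cup O$,

$$Z\cap\{r_1=1\}=F. \tag{14}$$

**Terminal conditions.** Set $Kx:=u^0(x)$ and

$$X_f:=\operatorname{conv}\big(\{r^0,-r^0\}\cup[-\tfrac12,\tfrac12]^N\big)\times W\times\Lambda^L.$$

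The matrix $A_K$ is nilpotent. Let $\|x\|_P^2$ be the total undisturbed cost from $x$ under $u=Kx$.

*Proposition 6.* The sets $W$, $Z$ and $X_f$ are symmetric polytopes with the origin in their interiors. Assumption **A1** holds with equality in (3b). Moreover, $G'P_*G=H_*$ and $G'(P-P_*)G=H$.

PROOF. The first claim and equality in (3b) hold by construction. Let $d\in W$ and $b\in\Lambda^L$. The point $(x,Kx)$ belongs to $F_0$ if $r=r^0$, to $-F_0$ if $r=-r^0$, and to $O$ if $r\in[-\frac12,\frac12]^N$. In each case the successor state lies in $[-\frac12,\frac12]^N\times W\times\Lambda^L$. Convexity gives (3a).

From the state $Gw=(0,w,0)$, the cost $w'H_*w$ is unavoidable and is achieved by zero inputs. Hence $G'P_*G=H_*$. Under $K$, the vector $H^{1/2}w$ also appears once in each of $y_1,\dots,y_L$ and once in each of $b_1,\dots,b_L$. Its total weight in (13) is $2L\varepsilon+(1-2L\varepsilon)=1$. Hence $G'PG=H_*+H$. □

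We next identify the admissible policies on the finite set

$$\mathcal S:=\{r^{N-1}\}\times\Omega\times\mathcal Y.$$

For $x\in\mathcal S$ and $\theta\in[0,1]$, let $\pi_\theta$ be the policy

$$u_0=\theta\hat u(x)+(1-\theta)u^{N-1}(x),\qquad u_i=u^{N-1-i+\theta}(x_i),\quad i=1,\dots,N-1. \tag{15}$$

At time $i\ge1$, this policy shifts the delay line $b$ and writes $\Gamma_{N-1-i+\theta}w_{i-1}$ into its first position. It is therefore an affine disturbance feedback policy whose coefficients are affine in $\theta$.

*Proposition 7.* (Admissible Policies). For every $x\in\mathcal S$,

$$\pi_1\in\Pi_N(x)\subseteq\{\pi_\theta\mid0\le\theta\le1\}.$$

PROOF. Under $\pi_1$ we have $(x_0,u_0)\in\hat F$ and $x_1\in\{r^{N-1}\}\times W\times\mathcal Y$. Thereafter $x_i\in\{r^{N-i}\}\times W\times\Lambda^L$. Thus $(x_i,u_i)\in F_{N-i}$ for $1\le i<N$, and $x_N\in X_f$. So $\pi_1$ is admissible.

Now take any admissible policy. By (12), $r_1=1$ at prediction times $0,\dots,N-1$, whatever the inputs. By (14), each $(x_i,u_i)$ is then a convex combination of one point from each of $\hat F,F_0,\dots,F_{N-1}$.

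At time $0$ we have $r_N=1$, so only $\hat F$ and $F_{N-1}$ can have positive weight. Let $\theta$ be the weight of $\hat F$. Since $b$ is an extreme point of $\mathcal B$, every point with positive weight has the same $b$-component as $x$. The laws $\hat u$ and $u^{N-1}$ have the same linear dependence on $d$, so $u_0$ is as in (15).

Next suppose that $w_0,\dots,w_{N-1}$ are vertices of $W$, and let $1\le i<N$. The $d$-component of $x_i$ is the vertex $w_{i-1}$. Every point with positive weight must have this same $d$-component, and in particular $\hat F$ has weight zero.

On $F_k$ we have $r_2+\dots+r_N=k$, and $\Gamma_k$ is affine in $k$. It follows that $u_i=u^\kappa(x_i)$, where $\kappa$ is the value of $r_2+\dots+r_N$ at time $i$. In particular, the first component of $u_i$ is zero for every $i\ge1$. The counter at time $i$ thus consists of $N-i$ ones, then $\theta$, then zeros, so $\kappa=N-1-i+\theta$.

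The policy therefore agrees with $\pi_\theta$ on the vertices of $W^N$. Both are affine, so they coincide. □

*Proposition 8.* (Lower Bound). Let $0<\lambda<\varphi$. There exist $c$, $L$ and $\gamma$ such that, for all sufficiently small $\varepsilon>0$, the RHC law satisfies $\mu_N=\hat u$ on $\mathcal S$. Every closed-loop trajectory that starts in $\mathcal S$ and has disturbances in $\Omega$ then remains in $\mathcal S$, and almost surely

$$J\ge\operatorname{tr}(H_*\Sigma)+(1-2L\varepsilon)\lambda.$$

PROOF. For $x\in\mathcal S$, put $g_\varepsilon(\theta):=V_N(x,\pi_\theta)$. This is a convex quadratic in $\theta$ whose coefficients are affine in $\varepsilon$. We first compute its limit $g_0$ as $\varepsilon\to0$.

For $\varepsilon=0$, the stage cost is $\|d\|_{H_*}^2+\|b_L\|^2$ and the terminal cost is $\|d\|_{H_*+H}^2+\|b\|^2$. Every vector that is in the delay line at time $1$, or enters it later, is charged exactly once, either on reaching position $L$ or in the terminal cost. Up to a constant independent of $\theta$,

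$$g_0(\theta)=\|\Gamma d+\theta c\|^2+\big(1+\theta(\gamma-1)\big)^2\sum_{j=1}^{L-1}\|b_j\|^2+\sum_{k=1}^{N-1}\operatorname{tr}\big(\Gamma_{k-1+\theta}C\Gamma_{k-1+\theta}'\big).$$

On $\mathcal S$ we have $c'\Gamma d=0$ and $\|b_j\|=\beta\gamma^{j-1}$. Summing the geometric series gives

$$\frac{dg_0}{d\theta}(1)=2\|c\|^2+\frac{2\gamma}{\gamma+1}\,\beta^2\big(\gamma^{2(L-1)}-1\big)+2\sum_{k=1}^{N-1}\operatorname{tr}(\Gamma_kC\Theta'). \tag{16}$$

Choose $c$, subject to the earlier rule, so that $\lambda+\|c\|^2<\varphi$. This fixes $\beta$. For each $L$, define $\gamma$ by $\beta^2\gamma^{2(L-1)}=\lambda$. As $L\to\infty$ we have $\gamma\to1$, so by (10) and (11) the right side of (16) tends to

$$\lambda+\|c\|^2-\varphi<0.$$

Fix $L$ such that (16) is negative. Since $\mathcal S$ is finite, for all sufficiently small $\varepsilon$ the derivative of $g_\varepsilon$ at $\theta=1$ is negative at every $x\in\mathcal S$. Convexity then gives $g_\varepsilon(\theta)>g_\varepsilon(1)$ for $\theta<1$. By Proposition 7, $\pi_1$ is optimal, so $\mu_N(x)=\hat u(x)$.

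The law $\hat u$ maps $\mathcal S$ into itself when $w\in\Omega$. On $\mathcal S$ we have $\|b_L\|^2=\lambda$, and hence $\ell\ge\|d\|_{H_*}^2+(1-2L\varepsilon)\lambda$. Since $d(t+1)=w(t)$, the strong law of large numbers completes the proof. □

## 6. PERFORMANCE AND STABILITY OF RHC LAW

The bounds of the two preceding sections coincide, which gives our main result.

*Theorem 9.* (Exact Worst-Case Cost). For all $N\ge2$, $C,H_*\succ0$ and $\Sigma,H\succeq0$, the worst-case cost of Definition 2 is

$$J^{\rm wc}=\operatorname{tr}\big((H_*+H)\Sigma\big)+(N-1)\Psi. \tag{17}$$

In particular, with $D=NC-(N-1)\Sigma$:

(i) If $D\succ0$, then $J^{\rm wc}$ equals (1).

(ii) If $D$ has a negative eigenvalue, then $J^{\rm wc}=\infty$.

(iii) If $H\succ0$, then $J^{\rm wc}<\infty$ if and only if $\Sigma\prec\frac N{N-1}C$.

The value (17) is unchanged if one admits only problems with nilpotent $A$, symmetric polytopes $W$, $Z$ and $X_f$, and equality in (3b).

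PROOF. Proposition 5 shows that $J^{\rm wc}$ is at most the right side of (17).

By Proposition 6, the problems of Section 5 have the prescribed data and belong to the restricted class. Each has $J\ge\operatorname{tr}(H_*\Sigma)$ almost surely, by (13). This settles the case $\operatorname{tr}(H\Sigma)+(N-1)\Psi=0$. Otherwise, take any $\lambda$ with $0<\lambda<\operatorname{tr}(H\Sigma)+(N-1)\Psi$ and choose $\Theta$ with $\varphi>\lambda$. Letting $\varepsilon\to0$ in Proposition 8 gives $J^{\rm wc}\ge\operatorname{tr}(H_*\Sigma)+\lambda$. This proves (17).

For (i), the maximum in (5) is attained at $\Theta=H^{1/2}(\Sigma-C)D^{-1}$. For (ii), take $v$ with $v'Dv<0$ and note that $\psi(tvv')\to\infty$ as $t\to\infty$.

For (iii), it remains to consider the case $Dv=0$ with $v\neq0$. Then $(\Sigma-C)v=Cv/(N-1)$, so $p:=H^{1/2}(\Sigma-C)v$ is nonzero, and $\psi(tpv')=2t\|p\|^2\to\infty$. □

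*Corollary 10.* If $\Sigma=sC$ with $0\le s<N/(N-1)$, then

$$J^{\rm wc}=s\operatorname{tr}(H_*C)+\Big(1-\frac{1-s}{N-(N-1)s}\Big)\operatorname{tr}(HC).$$

In particular, the worst-case average cost of the undisturbed closed loop is $(1-1/N)\operatorname{tr}(HC)$. For every $\Sigma\preceq C$,

$$J^{\rm wc}\le\operatorname{tr}\big((H_*+H)C\big)-\operatorname{tr}\big((H_*+H/N)(C-\Sigma)\big).$$

PROOF. In the basis $\xi_j$, expression (1) is

$$\sum_j\Big[s_j\|\xi_j\|_{H_*}^2+\Big(1-\frac{1-s_j}{N-(N-1)s_j}\Big)\|\xi_j\|_H^2\Big].$$

The first claim follows on setting $s_j=s$. For the last, use $s_j\le1$ and $0<N-(N-1)s_j\le N$. □

The usual bound $\operatorname{tr}(G'PGC)$ is thus best possible when $\Sigma=C$, and is strictly improved for every other $\Sigma\preceq C$. An error in the opposite direction is much more serious. For $N=21$ and $H\succ0$, an actual variance five percent above its design value already leaves no finite guarantee.

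Recall that the closed loop is ISS in $X_N$ if $\|x(t)\|$ is bounded by a $\mathcal{KL}$-function of $(\|x(0)\|,t)$ plus a $\mathcal K$-function of $\sup_{\tau<t}\|w(\tau)\|$, for all $x(0)\in X_N$ and all disturbance sequences in $W$. The next result identifies how far the Riccati hypothesis of (Goulart and Kerrigan, 2006, Thm. 13) can be relaxed in terms of our data. Sufficiency follows from the standard value function argument.

*Corollary 11.* (ISS for RHC). Fix $N\ge2$, $C,H_*\succ0$ and $H\succeq0$. Every problem of Section 2 with these data has a closed loop that is ISS in $X_N$ if and only if $H=0$, that is, $PG=P_*G$.

PROOF. Suppose that $H\neq0$ and take $\Sigma=0$. Then $\Psi=\operatorname{tr}(HC)/N>0$, so Proposition 8 gives an undisturbed trajectory that stays in $\mathcal S$. Since $r_1=1$ on $\mathcal S$, that closed loop is not ISS.

Suppose that $H=0$, and put $V(x):=V_N^*(x)-N\operatorname{tr}(H_*C)$. By (7), $V(x)\ge\|x\|_{P_*}^2$. For $x\in X_f$, the policy $u_i=Kx_i$ is admissible, and (6) and (7) give $V(x)\le\|x\|_P^2$. Since $V$ is bounded and $X_f$ is a neighbourhood of the origin, $V(x)\le c_1\|x\|^2$ on $X_N$ for some $c_1$.

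Evaluate (7) at the policy (9). Using (4), (6), $|\Phi_0\xi_j|=0$ and boundedness of the optimal policies, we obtain

$$V(x^+)\le V(x)-\ell(x,\mu_N(x))+c_2\|w\|\le(1-c_3)V(x)+c_2\|w\|$$

for constants $c_2>0$ and $c_3\in(0,1)$. Iterating this inequality and using the quadratic bounds on $V$ gives ISS. □

*Remark 12.* In case (ii) of Theorem 9, a single system (12) suffices, with varying constraints and weights. Choose $\Theta_0$ with $\operatorname{tr}(\Theta_0D\Theta_0')<0$ and put $\Theta=t\Theta_0$. For large $t$ we have $c=0$, and (16) equals

$$t^2(N-1)\big[N\operatorname{tr}(\Theta_0C\Theta_0')-\chi(N-1)\operatorname{tr}(\Theta_0\Sigma\Theta_0')\big]+O(t),$$

where $\chi:=\frac{2\gamma}{\gamma+1}(1-\gamma^{2(L-1)})$. Fix $\gamma<1$ and $L$ with $\chi$ close enough to one that the bracket is negative. The rest of the proof of Proposition 8 then applies for all large $t$, with $\lambda=\beta^2\gamma^{2(L-1)}\to\infty$.

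*Remark 13.* The loss in these examples is not forced by the constraints. From $\mathcal S$ one may follow $\pi_1$ for $N$ steps, apply $K$ once and use $u=0$ thereafter. This is robustly admissible and has the optimal average cost $\operatorname{tr}(H_*\Sigma)$. The RHC law always plans to leave $\mathcal S$, and postpones doing so at every step.

## 7. CONCLUSIONS

Under the standard terminal conditions and bounded, zero mean i.i.d. disturbances, we have found the exact worst-case average cost of expected value RHC with affine policies. It is a function of the horizon, the two covariances, and the terminal and Riccati weights on the disturbance. The loss is second order in the covariance error and becomes unbounded when the variance ratio exceeds $N/(N-1)$. These data guarantee ISS exactly when $PG=P_*G$.

The extremal trajectories lie on a face of the constraint set, and the disturbances in the examples are finitely supported and act on a proper subspace of the state space. Smaller bounds may hold under further assumptions. In particular, we do not claim that the threshold $N/(N-1)$ is sharp within the subclass $P=P_*$. In that subclass, if arbitrarily small disturbances have positive probability, the optimal average cost is known to be attained (Muñoz-Carpintero and Cannon, 2019; McAllister and Mohajerin Esfahani, 2024, Thm. 3.5).
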